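\documentclass[12pt, letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,appendix,geometry,hyperref}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\xci}{\mathrm{xCI}}
\newcommand{\eps}{\varepsilon}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\title{\textbf{The Limits of Cross-Group Fairness in Time-to-Event Prognostication: Worst-Case Bounds for the Group-Conditional Concordance Index}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The group-conditional concordance index (xCI) measures how often a risk score correctly orders two patients from specified groups. We ask how fair a score can be made by this measure. We assume continuous event times and survival curves that do not cross within a group, and we let scores use the group label. Our main tool is a closed-form \emph{tiered score} built from within-group risk percentiles and marginal survival curves. (i) Among scores that preserve within-group rankings, exact xCI parity is always attainable with two groups but not with three. The smallest disparity that can be guaranteed for arbitrarily many groups is exactly $1/3$. (ii) Suppose that every pair of groups, taken alone, admits a minimum xCI of $v$. The best minimum xCI that can be guaranteed for all groups at once is $\frac12+(\frac12+o(1))(v-\frac12)$ as $v\downarrow\frac12$, and $1-(2+o(1))\sqrt{1-v}$ as $v\uparrow1$. Tiered scores attain all three constants. (iii) Under proportional hazards with small within-group discordance $\eps$, the unavoidable error in the minimum xCI has worst-case order $\eps\log(1/\eps)$ for two groups and $\sqrt{\eps\log(1/\eps)}$ for any larger number. The sharp constants concern the untruncated xCI. For the truncated xCI used with censored data, we prove the square-root guarantee with constant $5$, plus estimation error, for a Kaplan--Meier plug-in score.
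\end{abstract}

\section{Introduction}
When a risk score decides who is referred first, patients from different demographic groups compete in one queue. A score can be accurate within every group and still make its mistakes mostly at the expense of one of them. To detect this, \citet{wang2026} proposed the group-conditional concordance index $\xci_{a,b}$. It is the probability that a member of group $a$ is ranked ahead of a member of group $b$, given that the former has the earlier event. They found between-group disparities of about $0.2$ in stroke models. They suggested two goals for model building: removing these disparities and, following Rawls, maximizing the smallest xCI.

An audit is of limited use until we know what a better model could have achieved. Can the disparities always be removed? If every two groups could be served well, can one score serve them all? The difficulty is that $K$ groups give rise to $K(K-1)$ between-group indices, and one ranking must satisfy all of them.

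In this paper, we answer both questions in the worst case, assuming continuous event times and survival curves that do not cross within groups. The positive results come from one rule. We divide every group into the same percentile tiers of risk and serve the tiers in order. Within a tier, we order patients by their own group's survival curve. This rule satisfies an exact identity (Proposition~\ref{p:identity}), and its guarantees do not deteriorate as groups are added.

Our main results show that these guarantees have the best possible constants. Three equal tiers keep every disparity at or below $1/3$, and no smaller bound holds for all populations if within-group rankings must be preserved (Proposition~\ref{p:gap}). Compared with what each pair of groups could obtain alone, tiered scores keep asymptotically half of a small advantage over chance, and turn a small error $\eps$ into about $2\sqrt\eps$. In the worst case no score does better (Proposition~\ref{p:min}). We then treat censoring, and show that both obstructions persist in a correctly specified Cox model.

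\section{Preliminaries}
Each individual has covariates $\mathbf X$, a group $G\in\{1,\dots,K\}$ and an event time $T\ge0$. A \emph{score} $R$ is a function of $\mathbf X$, $G$ and possibly independent noise. Throughout, $i$ and $j$ are independent draws from groups $a$ and $b$. Define
\[
p_{a,b}=\Pr(T_i<T_j),\qquad \xci_{a,b}=\Pr(R_i>R_j\mid T_i<T_j).
\]
Let $F_a$ and $Q_a$ be the distribution and quantile functions of $T$ in group $a$.

\paragraph{Assumptions.}
\begin{enumerate}
\item \textbf{Continuity and overlap.} Each $F_a$ is continuous, and $0<p_{a,b}<1$.
\item \textbf{Non-crossing within groups.} There is a risk percentile $W$, uniform on $(0,1)$ in each group, such that $T$ depends on $\mathbf X$ only through $(W,G)$ and $\Pr(T\le t\mid W=w,G=a)$ is nonincreasing in $w$.
\end{enumerate}
Small $W$ thus means high risk. Assumption 2 holds in Cox and accelerated failure time models, stratified by group or not. There $W$ is the within-group percentile of the linear predictor, with ties broken at random. Curves from different groups may cross. To study post-processing of a fitted model, take $\mathbf X$ to be its output. A \emph{population} is a law satisfying both assumptions.

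A score is \emph{order-preserving} if it is a strictly decreasing function of $W$ within each group. We write
\[
\Delta_{a,b}=\xci_{a,b}-\xci_{b,a},\qquad D_{a,b}=\xci_{a,b}+\xci_{b,a}-1,\qquad \theta_{a,b}=2p_{a,b}-1.
\]
These are the between-group disparity, a cross-group version of Somers' $D$, and the true imbalance in survival. The \emph{unavoidable disparity} is
\[
g^*=\inf_{R\ \text{order-preserving}}\ \max_{a,b}|\Delta_{a,b}|.
\]
Some restriction on $R$ is needed here, because pure noise has no disparity.

The Rawlsian optimum $\Gamma$ and the \emph{pairwise value} $v$ are
\[
\Gamma=\sup_R\min_{a,b}\xci_{a,b},\qquad v=\min_{a,b}\ \sup_R\min(\xci_{a,b},\xci_{b,a}).
\]
The suprema are over all scores, and the minima include $a=b$. Clearly $\Gamma\le v$. Restricting to order-preserving scores changes neither quantity (Lemma~\ref{l:rearr}), so $\Gamma=v$ when $K=2$. The difference $v-\Gamma$ is the price of serving all groups with one ranking.

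\section{Related Work}
\subsection{Pairwise Fairness Metrics}
\citet{kallus2019} introduced the xAUC for binary outcomes, and \citet{zhang2021} compared group-specific concordance under censoring. For uncensored real-valued labels, the xCI coincides with the group-dependent pairwise accuracy of \citet{narasimhan2020}, so our results apply to that setting too. Those authors proposed constrained and maximin training, and remarked that pairwise constraints might be infeasible. \citet{kleindessner2022} studied ordinal labels.

\subsection{Mitigation Methods}
For binary outcomes, \citet{kallus2019} and \citet{liu2025} transform the scores of one of two groups, and \citet{yang2023} give a maximin training algorithm. Closest to our setting, \citet{cui2023} represent order-preserving adjustments as lattice paths. They show that two groups can be brought to near-exact parity, and note that comparisons among more groups can be intransitive. For event times, \citet{wang2026} show in a log-normal model that a group shift trades one between-group index against the other. We know of no earlier result that determines the attainable disparity or minimum xCI for continuous outcomes with three or more groups.

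\subsection{Techniques}
Group-wise quantile maps are standard for demographic parity \citep{feldman2015,chzhen2020}, and our score approaches that rule as the tiers become thin. Intransitivity among independent random variables is classical \citep{trybula1961}. One of our lower bounds uses the dyadic argument for triangular truncation \citep{kwapien1970} on a tensor product, an idea familiar from discrepancy theory \citep{matousek2020}. We also use the inequality of \citet{harris1960}: two coordinatewise nonincreasing functions of independent variables have nonnegative covariance.

\section{Tiered Scores and the Limits of xCI Fairness}
\subsection{The Tiered Score}
Divide $(0,1)$ into consecutive tiers of lengths $m_1,\dots,m_N$. Suppose that an individual in group $a$ has $W$ in tier $k$, at relative position $\xi\in[0,1)$ within that tier. Assign the score
\begin{equation}\label{e:score}
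R=-2k-\frac{Q_a(\xi)}{1+Q_a(\xi)}.
\end{equation}
Individuals are sorted first by tier and then by the time $Q_a(\xi)$. The score is order-preserving, and each group's transformation uses no information about the other groups. Let $\kappa=\sum_k m_k^2$.

\begin{prop}\label{p:identity}
Under Assumptions 1--2, every tiered score has $D_{a,b}\ge0$ and
\[
\xci_{a,b}=\frac{1+\kappa}{2}+(1-p_{a,b})(D_{a,b}-\kappa),\qquad
\Delta_{a,b}=\theta_{a,b}\,(\kappa-D_{a,b}).
\]
\end{prop}
\begin{proof}See Appendix~\ref{a:basic}.\end{proof}

\paragraph{Proof intuition.}
Two individuals share a tier with probability $\kappa$. If they do, their assigned times have the true marginal laws. Otherwise each is equally likely to come first. The score therefore shrinks every imbalance $\theta_{a,b}$ by the same factor $\kappa$.

The disparity is a product of two factors, and both can be small. For example, two groups with marginal hazard ratio $2$ have $|\theta_{a,b}|=1/3$. If $\kappa$ is within $0.05$ of $D_{a,b}$, their disparity is below $0.017$.

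\subsection{Between-Group Disparity}
Let $\theta=\max_{a,b}|\theta_{a,b}|$.

\begin{prop}\label{p:gap}
Under Assumptions 1--2, the following hold.
\begin{enumerate}
\item[(i)] For any $K$, three equal tiers give $\max|\Delta_{a,b}|\le1/3$. Tiers with $\kappa=1/(2+\theta)$ give $\max|\Delta_{a,b}|\le\theta/(2+\theta)$.
\item[(ii)] If $K=2$, some order-preserving score has no disparity. Over populations with $K=3$, $\sup g^*\ge1/5$.
\item[(iii)] Over all populations, $\sup g^*=1/3$.
\item[(iv)] For every $\theta_0\in(0,1/4]$, some population has $\theta\le\theta_0$ and $g^*\ge\theta_0/400$.
\end{enumerate}
\end{prop}
\begin{proof}See Appendix~\ref{a:gap}.\end{proof}

By (i) and (iv), the worst unavoidable disparity has the same order as the survival imbalance. Parity can therefore be impossible even when every $p_{a,b}$ is arbitrarily close to $1/2$.

\paragraph{Proof intuition.}
Let groups 1, 2 and 3 have increasingly long survival. Suppose that the rare reversals between adjacent groups involve only their most extreme members. Parity then forces the score to place nearly all of group 1 ahead of group 2, and nearly all of group 2 ahead of group 3. Suppose also that reversals between groups 1 and 3 are unpredictable accidents. Parity then forces those two groups to be evenly mixed. No ranking does both.

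\subsection{Minimum xCI}
Let $\Gamma_*(v)$ be the infimum of $\Gamma$ over all populations, with any number of groups, whose pairwise value is at least $v$.

\begin{prop}\label{p:min}
Let $1/2<v<1$, $d=2v-1$ and $\eps=1-v$. Consider any population satisfying Assumptions 1--2 with pairwise value at least $v$.
\begin{enumerate}
\item[(i)] With $N=\lceil1+2/d\rceil$ equal tiers, every xCI is at least $\frac12+\frac1{2N}$.
\item[(ii)] If $\eps<1/4$, tiers of lengths $\sqrt\eps$, $1-2\sqrt\eps$, $\sqrt\eps$ make every xCI at least $1-2\sqrt\eps-2\eps$.
\end{enumerate}
Both guarantees are asymptotically optimal:
\begin{equation}\label{e:sharp}
\frac{d}{4(1+d)}\le\Gamma_*(v)-\frac12\le\frac{d+d^3}{4},\qquad
\lim_{v\uparrow1}\frac{1-\Gamma_*(v)}{\sqrt{1-v}}=2.
\end{equation}
\end{prop}
\begin{proof}See Appendix~\ref{a:min}.\end{proof}

The price can be substantial at ordinary levels of accuracy. If $v=0.75$, five equal tiers always achieve a minimum xCI of $0.60$, while in some populations no score reaches $0.66$.

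\paragraph{Proof intuition.}
For (i), ranking by percentile alone captures at least half of the available $D_{a,b}$, and using $N$ tiers costs only a further factor $1-1/N$. Once $D_{a,b}\ge\kappa$, Proposition~\ref{p:identity} protects both directions. For (ii), an accurate pairwise rule must agree with the rule determined by the two survival curves, apart from a set of area $\eps$. Such a set cannot contain a square of side greater than $\sqrt\eps$, so outer tiers of that length absorb the discrepancy.

\subsection{The Tiered Score under Censoring}
With censored data one uses the truncated index
\[
\xci_{a,b,\tau}=\Pr(R_i>R_j\mid T_i<T_j,\ T_i<\tau).
\]
Let $v_\tau$ be the corresponding pairwise value. The \emph{plug-in} score substitutes an estimated percentile $\widehat W$ and estimated distribution functions $\widehat F_a$ in \eqref{e:score}. Each $\widehat F_a$ may be extended beyond $\tau$ in any way.

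\begin{prop}\label{p:cens}
Suppose that Assumptions 1--2 hold, $0<F_a(\tau)<1$ for all $a$, and $v_\tau\ge1-\eps$ with $\eps>0$. Suppose that $|\widehat W-W|\le\eta$ and $\sup_{t\le\tau}|\widehat F_a(t)-F_a(t)|\le\eta$ for all $a$. If $\delta=\sqrt\eps+2\eta<1/2$, the plug-in score with tiers $\delta$, $1-2\delta$, $\delta$ satisfies
\[
\min_{a,b}\xci_{a,b,\tau}\ge1-5\sqrt\eps-8\eta.
\]
\end{prop}
\begin{proof}See Appendix~\ref{a:cens}.\end{proof}

\begin{remark}
Suppose that censoring is independent of $T$ within groups, with survival function $H_a$ and $H_a(\tau)\ge c$. For $n$ independent observations, the Kaplan--Meier estimator satisfies
$\Pr(\sqrt n\,\sup_tH_a(t)|\widehat F_a(t)-F_a(t)|>z)\le2.5e^{-2z^2+Cz}$ with an absolute constant $C$ \citep{bitouze1999}. The same inequality without censoring covers empirical percentiles of a known, continuously distributed risk index. With $n$ observations per group, we may therefore take $\eta=O(c^{-1}\sqrt{\log(2K/\alpha)/n})$ with probability $1-\alpha$. This bound does not depend on how rare the comparable pairs are.
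\end{remark}

\section{Impact of the Number of Groups under Proportional Hazards}\label{s:cox}
We now assume a hazard $\lambda_0(t)e^{Z}$, with a common baseline and a known linear predictor $Z$. The law of $Z$ in each group is arbitrary. Given the predictors, $\Pr(T_i<T_j)=1/(1+e^{Z_j-Z_i})$, as used by \citet{gonen2005}. In this model, good within-group concordance is enough to control the Rawlsian optimum, whatever the hazard ratios between groups.

\begin{prop}\label{p:coxrate}
Consider the $K$-group proportional hazards populations in which the score $-W$ has $\xci_{a,a}\ge1-\eps$ for every $a$. For all sufficiently small $\eps$,
\[
\sup\,(1-\Gamma)\asymp
\begin{cases}\eps\log(1/\eps),&K=2,\\[2pt] \sqrt{\eps\log(1/\eps)},&K\ge3,\end{cases}
\]
with constants that do not depend on $K$.
\end{prop}

\begin{prop}\label{p:coxgap}
Some proportional hazards population, with finitely many groups and three values of $Z$ in each group, has $g^*>0$.
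\end{prop}
\begin{proof}Both propositions are proved in Appendix~\ref{a:cox}.\end{proof}

\paragraph{Proof intuition.}
Two groups need only an intercept shift. With three, the sickest members of the healthiest group may have to be placed ahead of the healthiest members of the sickest group. If these two sets have mass $m$, their own comparison costs about $m^2$. However, one of them must then cross at least half of the middle group, which costs about $m$.

\section{Discussion}
These results affect how an xCI audit should be read. With two groups, a between-group disparity can always be removed without changing any within-group ranking. With more groups, it may be unavoidable. Likewise, showing that each pair of groups can be treated well does not show that all can be treated equally well together. Tiered scores provide a simple benchmark for a proposed mitigation method.

Several limitations remain. First, the negative results are worst-case statements. The sharp constants use many groups with widely separated survival. Proposition~\ref{p:gap}(iv) avoids such separation but has a small constant, and Proposition~\ref{p:coxgap} gives no explicit number of groups. Second, we have determined $\Gamma_*$ only asymptotically at its two endpoints, and we have no sharp constants for the truncated index. Third, tiered scores use the group label and are not calibrated risks, so their acceptability depends on the application. Finally, we have not evaluated them on clinical data.

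\section{Conclusion}
For continuous event times with non-crossing curves within groups, we have found the worst unavoidable xCI disparity of order-preserving scores. We have also found the asymptotically sharp price of maximizing the minimum xCI over many groups. One closed-form family of scores attains these limits.

\begin{thebibliography}{99}\small
\bibitem[Bitouz\'e et al.(1999)]{bitouze1999} Bitouz\'e, D., Laurent, B., and Massart, P. (1999). A Dvoretzky--Kiefer--Wolfowitz type inequality for the Kaplan--Meier estimator. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 35.
\bibitem[Chzhen et al.(2020)]{chzhen2020} Chzhen, E., Denis, C., Hebiri, M., Oneto, L., and Pontil, M. (2020). Fair regression with Wasserstein barycenters. \emph{NeurIPS}.
\bibitem[Cui et al.(2023)]{cui2023} Cui, S., Pan, W., Zhang, C., and Wang, F. (2023). Bipartite ranking fairness through a model agnostic ordering adjustment. arXiv:2307.14668.
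\bibitem[Feldman et al.(2015)]{feldman2015} Feldman, M., Friedler, S., Moeller, J., Scheidegger, C., and Venkatasubramanian, S. (2015). Certifying and removing disparate impact. \emph{KDD}.
\bibitem[G\"onen and Heller(2005)]{gonen2005} G\"onen, M. and Heller, G. (2005). Concordance probability and discriminatory power in proportional hazards regression. \emph{Biometrika} 92.
\bibitem[Harris(1960)]{harris1960} Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56.
\bibitem[Kallus and Zhou(2019)]{kallus2019} Kallus, N. and Zhou, A. (2019). The fairness of risk scores beyond classification: Bipartite ranking and the xAUC metric. \emph{NeurIPS}.
\bibitem[Kleindessner et al.(2022)]{kleindessner2022} Kleindessner, M., Samadi, S., Zafar, M. B., Kenthapadi, K., and Russell, C. (2022). Pairwise fairness for ordinal regression. \emph{AISTATS}.
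\bibitem[Kwapie\'n and Pe{\l}czy\'nski(1970)]{kwapien1970} Kwapie\'n, S. and Pe{\l}czy\'nski, A. (1970). The main triangle projection in matrix spaces and its applications. \emph{Studia Math.} 34.
\bibitem[Liu et al.(2025)]{liu2025} Liu, P., Shen, Y., Engelhard, M., et al. (2025). FairPOT: Balancing AUC performance and fairness with proportional optimal transport. arXiv:2508.03940.
\bibitem[Matou\v{s}ek et al.(2020)]{matousek2020} Matou\v{s}ek, J., Nikolov, A., and Talwar, K. (2020). Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}
\bibitem[Narasimhan et al.(2020)]{narasimhan2020} Narasimhan, H., Cotter, A., Gupta, M., and Wang, S. (2020). Pairwise fairness for ranking and regression. \emph{AAAI}.
\bibitem[Trybu{\l}a(1961)]{trybula1961} Trybu{\l}a, S. (1961). On the paradox of three random variables. \emph{Zastos. Mat.} 5.
\bibitem[Wang et al.(2026)]{wang2026} Wang, H., Bhattacharya, R., Henao, R., Wojdyla, D., Hong, C., and Engelhard, M. (2026). Towards fair predictions: Group conditional concordance index to quantify fairness in time-to-event prognostication. arXiv:2606.16872.
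\bibitem[Yang et al.(2023)]{yang2023} Yang, Z., Ko, Y. L., Varshney, K. R., and Ying, Y. (2023). Minimax AUC fairness: Efficient algorithm with provable convergence. \emph{AAAI}.
\bibitem[Zhang and Weiss(2021)]{zhang2021} Zhang, W. and Weiss, J. C. (2021). Fair decision-making under uncertainty. \emph{ICDM}.
\end{thebibliography}

\begin{appendices}
\section{Proof of Proposition~\ref{p:identity} and a Rearrangement Lemma}\label{a:basic}
For $i$ in group $a$ and $j$ in group $b$, put $x=W_i$ and $y=1-W_j$. The point $(x,y)$ is uniform on the unit square. We write $|\cdot|$ for area and take covariances under the uniform law. A \emph{down-set} is a subset of the square closed under decreasing either coordinate.

By Assumption 2, $q(x,y)=\Pr(T_i<T_j\mid x,y)$ is nonincreasing in both arguments. Let $p=p_{a,b}$, and let $\nu_{a,b}$ be the law with density $q/p$. An order-preserving score has no ties almost surely. It defines a down-set $P=P_{a,b}=\{R_i>R_j\}$, with
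\[
\xci_{a,b}=\nu_{a,b}(P),\qquad \xci_{b,a}=\Pr((x,y)\notin P\mid T_j<T_i).
\]
Since $|P|=p\,\xci_{a,b}+(1-p)(1-\xci_{b,a})$, we obtain
\begin{equation}\label{e:id}
\begin{gathered}
\xci_{a,b}=|P|+(1-p)D_{a,b},\qquad \Cov(1_P,q)=p(1-p)D_{a,b},\\
\Delta_{a,b}=2|P|-1-\theta_{a,b}D_{a,b}.
\end{gathered}
\end{equation}
These identities hold for any set $P$ if the two indices are read as above.

\begin{proof}[Proof of Proposition~\ref{p:identity}]
The down-set $A=\{Q_a(x)<Q_b(1-y)\}$ has area $p$. For a tiered score, $P$ consists of the pairs in which $i$ has the earlier tier, together with a scaled copy of $A$ for each shared tier. Hence $|P|=(1-\kappa)/2+\kappa p$. Substituting in \eqref{e:id} gives both identities. Harris's inequality gives $D_{a,b}\ge0$.
\end{proof}

\begin{lemma}\label{l:rearr}
The following hold, with (a) and (b) valid also for the truncated index.
\begin{enumerate}
\item[(a)] For every score, some order-preserving score has every xCI at least as large.
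\item[(b)] If the pairwise value is at least $v$, then for each $a,b$ there is a down-set $B$ whose two indices are at least $v$.
\item[(c)] Let $(x,x^*)$ and $(y,y^*)$ be independent pairs with uniform marginals. For any down-sets $B$ and $B'$, $\Pr((x,y)\in B,\ (x^*,y^*)\in B')\le|B\cap B'|$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Break ties with independent noise, using the randomized probability integral transform. No xCI decreases, and the score now has a continuous law in each group. Replace it by the decreasing function of $W$ with the same law in each group. Given $(W_j,R_j)$, the numerator of the xCI is $\E[f(W_i)g(R_i)]$, with $f$ nonincreasing and $g$ nondecreasing. Among couplings with the given marginals, this is largest when $R_i$ is a decreasing function of $W_i$. Now repeat the argument for $j$.

(b) Apply Helly's selection theorem to the boundaries of the down-sets of a maximizing sequence.

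(c) Given $(y,y^*)$, the event restricts $x$ and $x^*$ to initial intervals. Its probability is at most the shorter length, which is attained when $x^*=x$. Now repeat the argument for $y^*$.
\end{proof}

\section{Populations Used in the Negative Results}\label{a:hard}
A \emph{label} is a finite mixture of uniform laws on rectangles $[0,\alpha]\times[0,\beta]$. Every such rectangle is, up to a null set, $P_{b,a}$ for some order-preserving score: split each of the two groups into two blocks and alternate the four blocks.

\begin{lemma}\label{l:real}
Assign a label $\nu$ to each pair $a<b$, and let $\eta>0$. There is a population in which every order-preserving score has all $\xci_{a,a}\ge1-\eta$ and, for each pair $a<b$ with its label $\nu$,
\[
|\xci_{b,a}-\nu(P_{b,a})|\le\eta,\qquad \bigl|\xci_{a,b}-1+|P_{b,a}|\bigr|\le\eta.
\]
\end{lemma}
\begin{proof}
Write each label with $L$ components, having weights $w_r$ and sides $\alpha_r,\beta_r$. Let $M=L+2$ and let $\lambda$ be small. For $a<b$, divide the time window $[a+b,a+b+1)$ into $2L$ equal slots. For each $r$, include the following two outcomes.
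\begin{itemize}
\item A member of $b$ has $T$ uniform on slot $2r-1$, with probability\\ $\lambda^{M(b-a)^2+L+1-r}\,w_r1\{W\le\alpha_r\}/\alpha_r$.
\item A member of $a$ has $T$ uniform on slot $2r$, with probability\\ $\lambda^{M(b-a)^2+r}\,1\{1-W\le\beta_r\}/\beta_r$.
\end{itemize}
With the remaining probability, a member of group $a$ has $T=2a+W$. The probabilities of early outcomes are nonincreasing in $W$, and those of late outcomes are nondecreasing. Assumptions 1--2 follow.

Fix $a<b$. A member of $b$ falls in window $a'+b$ with probability $O(\lambda^{M(b-a')^2})$. A member of $a$ falls in window $a+b'$ with probability $O(\lambda^{M(b'-a)^2})$. For the former to fail first, we need $(b-a')+(b'-a)\ge2(b-a)$. In that case
\[
(b-a')^2+(b'-a)^2\ge2(b-a)^2+1
\]
unless $a'=a$ and $b'=b$. Within window $a+b$, component $r$ of $b$ precedes component $r'$ of $a$ exactly when $r\le r'$. The terms with $r=r'$ dominate. They have order $\lambda^{2M(b-a)^2+L+1}$, and their sum is proportional to the density of the label.

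As $\lambda\to0$, it follows that $\nu_{b,a}$ tends to the label and $\nu_{a,b}$ tends to the uniform law, both in total variation. The within-group indices tend to one.
\end{proof}

The next lemma forces a single pair of groups to meet the demands of all labels at once.

\begin{lemma}\label{l:amp}
Fix a finite list of labels, $n\ge2$ and $\eta>0$. For large $K$ there is an assignment of labels to pairs with the following property. For every order-preserving score, there are $n$ groups such that, for any two of them $a<b$ and any label $\nu$, some pair $a'<b'$ labeled $\nu$ has $|P_{b,a}\triangle P_{b',a'}|\le\eta$.
\end{lemma}
\begin{proof}
Choose an integer $N\ge4/\eta$. The \emph{type} of a pair is the set of points $(k/N,l/N)$, $0<k,l<N$, that lie in $P_{b,a}$. A down-set exceeds the down-closure of its grid points by area at most $2/N$. Hence the sets of two pairs of the same type differ by area at most $\eta$.

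There are at most $J=2^{N^2}$ types. The types of all pairs are determined by the weak ordering of at most $KN$ score values, which can be chosen in at most $(KN)^{KN}$ ways. Call a type \emph{frequent} if at least $\binom K2/(Jn^2)$ pairs have it.

Assign the $L$ labels independently and uniformly. The probability that some ordering has a frequent type missing some label is at most
\[
(KN)^{KN}JL\,(1-1/L)^{\binom K2/(Jn^2)},
\]
which tends to zero. Fix an assignment for which this does not occur. For any score, fewer than a fraction $1/n^2$ of the pairs have an infrequent type. A random set of $n$ groups therefore contains no such pair with positive probability.
\end{proof}

\section{Proof of Proposition~\ref{p:gap}}\label{a:gap}
\subsection{The guarantee}
Use Proposition~\ref{p:identity}. If $0\le D_{a,b}\le\kappa$, then $|\Delta_{a,b}|\le\theta\kappa$. Suppose that $D_{a,b}>\kappa$, and name the groups so that $p_{a,b}\le1/2$. The inequality $\xci_{a,b}\le1$ gives $D_{a,b}-\kappa\le(1-\kappa)/(1+|\theta_{a,b}|)$. Thus
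\[
|\Delta_{a,b}|\le\max\Bigl\{\theta\kappa,\ \frac{\theta(1-\kappa)}{1+\theta}\Bigr\}.
\]
Taking $\kappa=1/3$ or $\kappa=1/(2+\theta)$ proves (i). Three tiers can realize any $\kappa\in[1/3,1)$.

For $K=2$, use $R=-W+c\,1\{G=1\}$. The disparity moves continuously from $-1$ to $1$ as $c$ runs over $[-1,1]$, so it vanishes somewhere.

\subsection{The constants $1/5$ and $1/3$}
In Lemma~\ref{l:real}, use the \emph{uniform} label on the whole square and the \emph{corner} label, which is uniform on $[0,\eta]^2$. Consider an order-preserving score with largest disparity $g$.

A pair with the uniform label has $|P_{b,a}|\ge(1-g)/2-O(\eta)$. For a pair with the corner label, there are two cases. If $(\eta,\eta)\notin P_{b,a}$, then $|P_{b,a}|\le2\eta$. Otherwise $\xci_{b,a}\ge1-\eta$. In both cases $|P_{b,a}|\le g+O(\eta)$.

For $K=3$, give the corner label to the pairs $(1,2)$ and $(2,3)$, and the uniform label to $(1,3)$. Transitivity gives $|P_{3,1}|\le|P_{3,2}|+|P_{2,1}|$. Hence $(1-g)/2\le2g+O(\eta)$, which completes (ii).

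For large $K$, Lemma~\ref{l:amp} provides a uniform pair and a corner pair whose sets differ by area at most $2\eta$. Hence $(1-g)/2\le g+O(\eta)$. With (i), this proves (iii).

\subsection{Evenly matched groups}
Take two families of $n^2$ groups, $a=(s_1,s_2)\in\{1,\dots,n\}^2$ and $b=(t_1,t_2)\in\{\frac12,\dots,n-\frac12\}^2$. Time is divided into three consecutive windows, each with local coordinate in $[0,n+2]$. Every individual chooses a window independently of $W$, with probabilities $\sqrt{\theta_0}$, $\lambda$, $\lambda$. Here $\lambda=(1-\sqrt{\theta_0})/2\ge1/4$. Below, ``at $s$'' means uniform on $[s,s+1/4]$.
\begin{itemize}
\item In window 1, members of $a$ fail at $s_1$, and members of $b$ fail at $t_1$.
\item In window 2, a member of $a$ fails at $s_2$ with probability $W$, and otherwise at $0$. A member of $b$ fails at $n+1$ with probability $W$, and otherwise at $t_2$.
\item In window 3, each group has the mirror image of its marginal law in window 2, independently of $W$.
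\end{itemize}
Assumptions 1--2 hold. The contributions of windows 2 and 3 to any imbalance cancel. Thus $\theta\le\theta_0$, and $\theta_{a,b}=\theta_0\sgn(t_1-s_1)$ for groups from the two families. For such groups,
\[
q(x,y)=\text{constant}-\lambda^2xy\,1\{t_2<s_2\}.
\]

Consider an order-preserving score with largest disparity $g$. We may assume that $g\le1/4$, so $|P|\in[1/4,3/4]$ by \eqref{e:id}. If $t_2>s_2$, then $D_{a,b}=0$. To treat the other case, condition on $x$ and discard the nonnegative conditional covariance. This gives
\[
\Cov(1_P,-xy)\ge\tfrac12\Cov(1_P,-x)=\tfrac14\E\Var(1_P\mid y),
\]
where the equality holds because the sections of $P$ are initial intervals. Average this with its symmetric counterpart and use the Efron--Stein inequality $\Var f\le\E\Var(f\mid x)+\E\Var(f\mid y)$. We get $\Cov(1_P,-xy)\ge|P|(1-|P|)/8$. By \eqref{e:id}, $D_{a,b}\ge3/512$ whenever $t_2<s_2$.

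Define $H_{a,b}=1/\{(t_1-s_1)(s_2-t_2)\}$. Then
\[
\sum|H_{a,b}|\sim4n^2\log^2n,\qquad
\sum H_{a,b}\theta_{a,b}D_{a,b}\ge\tfrac{3}{512}\theta_0\,(2+o(1))\,n^2\log^2n.
\]
The matrix $(1/(t-s))$ is a section of a Toeplitz operator whose symbol has modulus $\pi$. Hence $H$ has operator norm at most $\pi^2$.

Now draw one score $R_a$ independently from each of the $2n^2$ groups, and split the resulting ordering recursively at its median. Each pair is separated at exactly one of $\lceil\log_2(2n^2)\rceil$ levels. The sum of $H$ over a product set $S\times S'$ has absolute value at most $\pi^2(|S|+|S'|)/2$. Each level therefore contributes at most $\pi^2n^2$ to $\sum H_{a,b}\sgn(R_a-R_b)$. Taking expectations gives
\[
\sum H_{a,b}(2|P_{a,b}|-1)=O(n^2\log n).
\]
By \eqref{e:id}, $\theta_{a,b}D_{a,b}=2|P_{a,b}|-1-\Delta_{a,b}$. Combining the last two displays yields $g\ge3\theta_0/1024-o(1)$, uniformly over scores. This exceeds $\theta_0/400$ for large $n$. \qed

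\section{Proof of Proposition~\ref{p:min}}\label{a:min}
Fix $a,b$. Let $P$ be the down-set of the tiered score, and let $B$ be given by Lemma~\ref{l:rearr}(b).

\subsection{Equal tiers}
Put $s=(1-1/N)/2$. The tiers divide the square into $N^2$ cells, indexed by the tiers $(k,l)$ of $i$ and $j$. Let $P_0$ and $P_1$ be the unions of the cells with $k<l$ and with $k>l$. Each has area $s$.

\begin{lemma}\label{l:cells}
Every down-set $C$ of area $c$ satisfies $|C\cap P_1|\le sc^2$.
\end{lemma}
\begin{proof}
Let $c_{kl}$ be the fraction of cell $(k,l)$ covered by $C$. Put $r_k=c_{kk}$, and let $\bar r$ be the mean of the $r_k$. Membership in $C$ is preserved by decreasing $W_i$ or increasing $W_j$.

Let $k>l$, and suppose that $(W_i,W_j)$ belongs to $C$ and to cell $(k,l)$. Then the entire line through $W_i$ in cell $(k,k)$ lies in $C$, as does the entire line through $W_j$ in cell $(l,l)$. Hence $c_{kl}\le r_kr_l$. The same argument for the complement gives $1-c_{lk}\le(1-r_k)(1-r_l)$.

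Write $z=|C\cap P_1|$ and $\sigma=N^{-2}\sum_{k>l}r_kr_l$. Then $z\le\sigma\le s\bar r^2$, by the Cauchy--Schwarz inequality. Summing over all cells gives
\[
c\ge z+\bar r-\sigma\ge z+\bar r-s\bar r^2.
\]
Write $z=su^2$, so that $u\le\bar r$. Since $t-st^2$ increases on $[0,1]$, we obtain $c\ge su^2+u-su^2=u$.
\end{proof}

The lemma gives $\Cov(-1_{P_1},1_C)\ge sc(1-c)$. Applying it to the complement of $C$, reflected through the center of the square, gives $\Cov(1_{P_0},1_C)\ge sc(1-c)$.

In each diagonal cell, $P$ is a down-set of relative area $p$. By Harris's inequality, replacing $1_P$ by the constant $p$ on these cells does not increase its covariance with $1_C$. The resulting function is $(1-p)1_{P_0}+p(1-1_{P_1})$. Therefore
\[
\Cov(1_P,1_C)\ge sc(1-c)\ge s\Cov(1_B,1_C).
\]
Take $C=\{q>t\}$ and integrate over $t\in(0,1)$. By \eqref{e:id}, $D_{a,b}\ge sd\ge1/N=\kappa$. Proposition~\ref{p:identity} now proves (i). Since $N\le2+2/d$, the lower bound on $\Gamma_*$ in \eqref{e:sharp} follows.

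\subsection{Three tiers}
Let $\delta=\sqrt\eps$ and $m=1-2\delta$. A scalar added to a point or a set is added to both coordinates.

Put $x^*=F_a(T_i)$ and $y^*=1-F_b(T_j)$. Almost surely, $T_i<T_j$ exactly when $(x^*,y^*)\in A$. Lemma~\ref{l:rearr}(c) and the two error bounds for $B$ give $|B|\le|A\cap B|+\eps$. Thus
\begin{equation}\label{e:defect}
|B\setminus A|\le\delta^2,\qquad |B|-\delta^2\le p.
\end{equation}
Up to a null set, $P$ contains $\delta+mA$. It also contains the strips $\{x<\delta\}$ and $\{y<\delta\}$, except possibly for the two corners
\[
E=\{x<\delta,\ y>1-\delta\}\cup\{y<\delta,\ x>1-\delta\}.
\]
As $\nu_{a,b}(B)\ge1-\eps$, it is enough to prove that $\nu_{a,b}(B\setminus P)\le2\delta+\delta^2$.

If $(\delta,\delta)\notin B$, then $B\setminus P\subset E$. The marginal densities of $\nu_{a,b}$ are nonincreasing, so $\nu_{a,b}(E)\le2\delta$.

Suppose instead that $(\delta,\delta)\in B$. Divide $B\setminus[0,\delta]^2$ into three parts. The parts $B_1$ and $B_2$ lie in the strips, with the larger coordinate at most $1/2$ and greater than $1/2$, respectively. The part $B_3$ has $x,y>\delta$. Put $B^\circ=B_3-\delta$ and
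\[
V=\{z\in B\setminus A:\ \delta+mz\in B\}.
\]
Since $B^\circ\setminus mA\subset(B^\circ\setminus mB)\cup mV$, we have
\begin{equation}\label{e:three}
|B\setminus P|\le|B\cap E|+|B^\circ\setminus mB|+m^2|V|.
\end{equation}

\emph{First term.} A section of $B$ along a strip, of length $h\ge1/2$, meets $E$ in length $(h-1+\delta)_+\le2\delta(h-1/2)$. Hence $|B\cap E|\le2\delta|B_2|$.

\emph{Second term.} For $0\le u\le1-\delta$ we have $u/(1-\delta)\le u+\delta$. So $B^\circ/(1-\delta)\subset B$, and both $mB$ and $B^\circ$ contain $\frac m{1-\delta}B^\circ$. Hence
\[
|B^\circ\setminus mB|\le\frac{\delta(2-3\delta)}{(1-\delta)^2}\,|B_3|\le(2\delta+\delta^2)|B_3|.
\]

\emph{Third term.} Suppose that $V$ is nonempty. Let $\bar x$ and $\bar y$ be the suprema of its two coordinates, each capped at $1/2$. If both are below $1/2$, then
\[
V+[0,\delta(1-2\bar x)]\times[0,\delta(1-2\bar y)]\subset B\setminus A,
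\]
because every point of this sum lies between some $z\in V$ and $\delta+mz$. The area of the sum is at least the sum of the areas, by the Brunn--Minkowski inequality. With \eqref{e:defect}, this gives
\[
|V|\le\delta^2\{1-(1-2\bar x)(1-2\bar y)\}\le2\delta^2(\bar x+\bar y).
\]
If either cap is reached, the same bound follows directly from \eqref{e:defect}. Also, $B_1$ contains $(\delta,\delta+m\bar x)\times[0,\delta)$ and its counterpart in the other strip. Thus $|B_1|\ge\delta m(\bar x+\bar y)$, and $m^2|V|\le2\delta|B_1|$.

By \eqref{e:defect} and \eqref{e:three}, $|B\setminus P|\le(2\delta+\delta^2)p$. The density of $\nu_{a,b}$ is at most $1/p$, which proves (ii).

\subsection{Optimality}
By Lemma~\ref{l:rearr}(a), it suffices to consider order-preserving scores. Apply Lemmas~\ref{l:real} and~\ref{l:amp} to a fixed list of labels. If a score has minimum xCI equal to $1-e$, we obtain $n$ groups in which every pair $a<b$ satisfies
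\begin{equation}\label{e:all}
|P_{b,a}|\le e',\qquad \nu(P_{b,a})\ge1-e'\quad\text{for every label }\nu.
\end{equation}
Here $e'=e+O(\eta)$, with a constant depending only on the labels. The populations below have pairwise value at least $1-\eps-\eta$. The loss of $\eta$ is harmless, since we may start from a slightly smaller $\eps$.

\emph{The bound $(d+d^3)/4$.} Let $C_1=[0,\eps]\times[0,1]$, let $C_2$ be its transpose, and put $w=\eps/(1-\eps)$. For $k=1,2$, use the label that is uniform on the square with weight $w$ and uniform on $C_k$ with weight $1-w$. Choosing $P_{b,a}=C_k$ makes both indices $1-\eps$, up to $\eta$.

Any set $P$ satisfies $|P\cap C_1|+|P\cap C_2|\le|P|+\eps^2$. Averaging \eqref{e:all} over the two labels gives
\[
1-e'\le we'+(1-w)\frac{e'+\eps^2}{2\eps}.
\]
This rearranges to $e'\ge2\eps-3\eps^2+2\eps^3=\frac12-\frac14(d+d^3)$.

\emph{The constant $2$.} Fix $n\ge7$, and take $\eps$ so small that $2\sqrt\eps<1/n^2$. For $k=1,\dots,n-1$, use the uniform label on the rectangle with sides $2\sqrt\eps\,k/n$ and $2\sqrt\eps\,(n-k)/n$. Each rectangle has area at most $\eps$, so the pairwise value is as required.

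We may assume that $e'<1/n^2$. Put $u=(1-1/n)\,2\sqrt\eps/n$. By \eqref{e:all}, every $P_{b,a}$ contains all the points $(ku,(n-k)u)$. Number the selected groups $1,\dots,n$, and let $R_1,\dots,R_n$ be independent scores drawn from them. For $a<b$ and every real $z$,
\begin{equation}\label{e:thresh}
\Pr(R_b>z)+\Pr(R_a<z)\ge(n-1)u.
\end{equation}
Indeed, otherwise there is a $k$ with $\Pr(R_b>z)<ku$ and $\Pr(R_a<z)<(n-k)u$. The point $(ku,(n-k)u)$ would then lie outside $P_{b,a}$.

Let $l_a$ and $h_a$ be the $1/n$ and $1-1/n$ quantiles of $R_a$. Since $\Pr(R_{a+1}>R_a)\le e'<1/n^2$, we have $h_{a+1}<l_a$. Define $y_a=\Pr(R_a<l_{a+1})$ and $x_a=\Pr(R_{a+1}>h_a)$. The events
\[
\{R_a<l_{a+1}\le R_{a+1}\le h_{a+1}\}\quad\text{and}\quad\{l_a\le R_a\le h_a<R_{a+1}\}
\]
are disjoint, and each implies $R_{a+1}>R_a$. Hence $e'\ge(1-2/n)(x_a+y_a)$.

Apply \eqref{e:thresh} with $b=a+3$ and $z=l_{a+1}>h_{a+2}$. This gives $y_a+x_{a+2}\ge(n-1)u$. Summing over $a\le n-3$ yields
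\[
e'\ge\Bigl(1-\frac1n\Bigr)\Bigl(1-\frac2n\Bigr)\Bigl(1-\frac3n\Bigr)\,2\sqrt\eps.
\]
Let $\eta\to0$, then $\eps\to0$, and finally $n\to\infty$. Together with (ii), this proves the limit in \eqref{e:sharp}. \qed

\section{Proof of Proposition~\ref{p:cens}}\label{a:cens}
Put $h=\sqrt\eps$, $m=1-2\delta$ and $S_b=1-F_b$. Let $\nu$ be the law of $(x,y)$ given $T_i<\min(T_j,\tau)$. Its density is nonincreasing in both coordinates. Take $B$ from Lemma~\ref{l:rearr}(b).

The down-set $A^+=\{Q_b(1-y)\ge\min(Q_a(x),\tau)\}$ corresponds to the complement of the event $T_j<\min(T_i,\tau)$. As in \eqref{e:defect}, we have $|B\setminus A^+|\le h^2$. So every interior point $(x,y)$ of $B$ with $x,y>h$ has $(x-h,y-h)\in A^+$. There are two possibilities for such a point.
\begin{itemize}
\item If $x-h\le F_a(\tau)$, then $t=Q_a(x-h)\le\tau$ satisfies
\begin{equation}\label{e:t}
F_a(t)\ge x-h,\qquad S_b(t)\ge y-h.
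\end{equation}
\item Otherwise the point lies in $Y=\{x>F_a(\tau)+h,\ h<y\le S_b(\tau)+h\}$.
\end{itemize}

We claim that $\nu(Y)\le h$, and may assume that $F_a(\tau)+h<1$. At least a fraction $h$ of group $a$ has $T\ge\tau$ and $W<F_a(\tau)+h$. The score $-W$ misorders each of these individuals against every member of $a$ with $T<\tau$ and $W>F_a(\tau)+h$. That score has within-group error at most $\eps$, by Lemma~\ref{l:rearr}(a). Hence
\[
h\,\Pr\bigl(T_i<\tau,\ x>F_a(\tau)+h\bigr)\le\eps F_a(\tau).
\]
The $y$-interval of $Y$ has length at most $S_b(\tau)$. The conditioning event of $\nu$ has probability at least $F_a(\tau)S_b(\tau)$. The claim follows.

Let $B'$ be the interior of $B$ with $Y$ removed, so that $\nu(B')\ge1-h-h^2$. We show that $i$ is ranked first whenever the true coordinates are $(mx,my)$ with $(x,y)\in B'$.

The estimated coordinates are at most $m+\eta<1-\delta$. So $i$ is not in tier 3, and $j$ is not in tier 1. If $x\le h$, then $i$ is in tier 1. If $y\le h$, then $j$ is in tier 3. It remains to consider $x,y>h$ with both individuals in tier 2. By \eqref{e:t}, their relative positions satisfy
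\[
\xi_i\le\frac{mx+\eta-\delta}{m}<x-h-\eta\le\widehat F_a(t),\qquad
1-\xi_j<y-h-\eta\le1-\widehat F_b(t).
\]
Thus $\widehat Q_a(\xi_i)\le t<\widehat Q_b(\xi_j)$, as required.

Finally, monotonicity of the density gives $\nu(mB')\ge m^2\nu(B')$. Therefore
\[
\xci_{a,b,\tau}\ge(1-2h-4\eta)^2(1-h-h^2)\ge1-5h-8\eta. \qquad\qed
\]

\section{Proofs for Section~\ref{s:cox}}\label{a:cox}
\subsection{Proof of Proposition~\ref{p:coxrate}}
\emph{Upper bounds.} Put $U=Z_i-Z_j$. Within a group, the discordance is $\E[1/(1+e^{|U|})]\le\eps$. For any partition of the line into unit intervals, the squared masses of $Z$ in a group therefore sum to at most $(1+e)\eps\le4\eps$. By the Cauchy--Schwarz inequality, any two groups satisfy
\[
\Pr(U\in[s,s+1])\le8\eps\quad\text{for every }s.
\]
Name the groups so that $p\le1/2$. Let $L=\lceil\log(1/\eps)\rceil$, and let $c$ be the largest number in $(-\infty,0]$ with $\Pr(U\ge c)\ge\eps$. Then $p\ge\eps e^c/2$. Shift the intercept of one group so that $i$ is ranked first when $U>c-L$, and second when $U<c-L$. Summing over unit intervals gives
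\[
1-\xci_{a,b}\le\frac{\E[e^U;\,U\le c-L]}{p}\le\frac{13\eps e^{c-L}}{p}\le26\eps.
\]
Next, $\E[1-q;\,U>c]$ is at most $\eps$ if $c<0$, and at most $13\eps$ if $c=0$. Hence $1-\xci_{b,a}\le2(8L+13)\eps$. It follows that $1-v\le(16L+26)\eps$. For $K=2$ we have $\Gamma=v$. For larger $K$, apply Proposition~\ref{p:min}(ii).

\emph{Lower bounds.} Let $m$ be small and put $\ell=\frac12\log(1/m)$. In each group, let $Z$ be a continuous piecewise linear function of $W$. It falls by $\ell$ on $[0,m]$, by $\Lambda$ on $[m,1-m]$, and by $\ell$ on $[1-m,1]$. Each successive group is shifted down by $2(\Lambda+\ell)$. We let $\Lambda\to\infty$ with $m$ fixed.

Since $\int(1+e^{|u|})^{-1}du=2\log2$, the within-group discordance is eventually below $\eps=3m^2/\ell$. As $m\to0$, we have $m^2\asymp\eps\log(1/\eps)$.

For $a<b$, the law $\nu_{a,b}$ tends to the uniform law. The law $\nu_{b,a}$ tends to the law on $[0,m]^2$ with density proportional to $e^{-\ell(x+y)/m}$. This limit gives mass at least $\sqrt m/4>2m$ to $\{x,y>m/2\}$. So any order-preserving score with all errors at most $m$ has $(m/2,m/2)\in P_{b,a}$.

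For two groups, this gives $|P_{2,1}|\ge m^2/4$. Hence $1-\Gamma\ge m^2/5$ for large $\Lambda$.

For three groups, it gives a number $z$ with $\Pr(R_3\ge z)\ge m/2$ and $\Pr(R_1\le z)\ge m/2$. Conditioning on $R_2$ shows that
\[
\Pr(R_1<R_2)+\Pr(R_2<R_3)\ge m/2.
\]
Hence $1-\Gamma\ge m/5$ for large $\Lambda$. Adding further groups cannot increase $\Gamma$. \qed

\subsection{Proof of Proposition~\ref{p:coxgap}}
Suppose that every such population has $g^*=0$. We derive a limiting system of random variables and show that it cannot exist.

\emph{Step 1: constraints from parity.} Enumerate a countable set of triples $\alpha<\ell<\beta$ that have distinct middle entries and are dense in $\{\alpha\le\ell\le\beta\}$. Form a population with one group for each of the first $n$ triples. In that group, $Z$ equals $\Lambda(\alpha-1/n)$ with probability $e^{-\Lambda(\ell-\alpha)}$, equals $\Lambda(\beta+1/n)$ with probability $e^{-\Lambda(\beta-\ell)}$, and equals $\Lambda\ell$ otherwise.

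Let $\ell_b<\ell_a$ and $\Lambda\to\infty$. Then $\nu_{a,b}$ tends to the uniform law. We identify the limit of $\nu_{b,a}$ in two cases.
\begin{itemize}
\item If $\alpha_a<\ell_b$ and $\ell_a<\beta_b$, the lowest level of $a$ and the highest level of $b$ have probability $o(e^{-\Lambda(\ell_a-\ell_b)})$. So $\nu_{b,a}$ tends to the uniform law.
\item If $\beta_b+2/n<\alpha_a$, the density of $\nu_{b,a}$ is asymptotically proportional to $e^{Z_b}e^{-Z_a}$. So $\nu_{b,a}$ concentrates on the highest level of $b$ and the lowest level of $a$, which form a vanishing corner of the square.
\end{itemize}
Choose $\Lambda$ large, and an order-preserving score with all disparities at most $1/n$. As for the uniform and corner labels in Appendix~\ref{a:gap}, the two cases give, respectively,
\begin{equation}\label{e:cs}
|\Pr(R_b>R_a)-\tfrac12|\le1/n,\qquad \Pr(R_b>R_a)\le2/n.
\end{equation}

\emph{Step 2: passing to the limit.} Let $\varphi_n(r)$ be the largest $\alpha_c$ among the groups $c\le n$ whose median score is at most $r$, or $-\infty$ if there is none. This function is nondecreasing. By the second bound in \eqref{e:cs}, $\varphi_n(R_a)$ exceeds $\beta_a+2/n$ with probability at most $4/n$. For any fixed $c$ with $\beta_c<\alpha_a$ and large $n$, it falls below $\alpha_c$ with probability at most $4/n$. Along a subsequence, each $\varphi_n(R_a)$ therefore converges in law to a distribution on $[\alpha_a,\beta_a]$.

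For real $\alpha\le\ell\le\beta$, let $\mathcal M(\alpha,\ell,\beta)$ be the set of weak limits of these distributions along triples converging to $(\alpha,\ell,\beta)$. It is a nonempty compact set of laws on $[\alpha,\beta]$. A weak limit of members whose triples converge belongs to the set of the limiting triple.

Take independent $V$ and $V'$ with laws in $\mathcal M(\alpha,\ell,\beta)$ and $\mathcal M(\alpha',\ell',\beta')$. The first bound in \eqref{e:cs} and the portmanteau theorem give
\begin{equation}\label{e:coin}
\Pr(V<V')\le\tfrac12\ \text{ and }\ \Pr(V>V')\le\tfrac12\qquad\text{if }\alpha<\ell'<\ell<\beta'.
\end{equation}

\emph{Step 3: atoms.} For $s,t\in(-1,1)$, let $X_s\in\mathcal M(s,s,1)$ have the largest possible mass $u(s)$ at $s$. Let $Y_t\in\mathcal M(-1,t,t)$ have the largest possible mass $w(t)$ at $t$. For $V\in\mathcal M(\alpha,\ell,\beta)$ with $|\ell|<1$, \eqref{e:coin} gives
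\begin{equation}\label{e:f1}
u(s)\Pr(V>s)\le\tfrac12\quad(\alpha<s<\ell),\qquad w(t)\Pr(V<t)\le\tfrac12\quad(\ell<t<\beta).
\end{equation}
For $X\in\mathcal M(s,s,\beta)$ and $s<t<\beta$, it gives $\Pr(X\le Y_t)\ge1/2$. Hence
\begin{equation}\label{e:f2}
\Pr(X\le t)\Pr(Y_t\ge s)\ge\tfrac12.
\end{equation}
Take $X=X_s$ in \eqref{e:f2}, let $s\uparrow t$, and pass to a weak limit. This shows that $u(t)w(t)\ge1/2$. Taking $V=Y_t$ in \eqref{e:f1} shows that $u(s)w(t)\le1/2$ for $s<t$. So $u$ is nondecreasing and $w$ is nonincreasing. At a common continuity point $t_0$, their values satisfy $u_0w_0=1/2$. By reflection symmetry we may assume that $u_0<1$.

\emph{Step 4: the contradiction.} Let $h\to0$, and consider $X\in\mathcal M(s,s,\beta)$ with $s<\beta$ both within $3h$ of $t_0$. By \eqref{e:f2}, and \eqref{e:f1} applied to $Y_t$, we have $\Pr(X\le t)\ge u(s')$ whenever $s'<s<t<\beta$. So $X$ has mass at least $u_0-o(1)$ at $s$. By \eqref{e:f1}, it has mass at least $1-u_0-o(1)$ at $\beta$.

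Measure positions from $t_0$, and take
\[
V\in\mathcal M(-3h,0,2h),\qquad X\in\mathcal M(-h,-h,3h),\qquad X'\in\mathcal M(-2h,-2h,h).
\]
By \eqref{e:f1}, $\Pr(V=2h)\ge1-u_0-o(1)$. By \eqref{e:coin},
\[
\tfrac12\ge\Pr(V<X)\ge1-u_0\Pr(V\ge-h)-o(1).
\]
Consequently,
\[
\Pr(V>X')\ge u_0\Pr(V\ge-h)+(1-u_0)\Pr(V=2h)-o(1)\ge\tfrac12+(1-u_0)^2-o(1).
\]
For small $h$, this contradicts \eqref{e:coin}. \qed
\end{appendices}
\end{document}
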